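# A Randomized 2-Approximation for Steiner Forest with 2-Strict Cost Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict cost shares turn Steiner forest algorithms into algorithms for rent-or-buy and stochastic network design. Fleischer, Könemann, Leonardi, and Schäfer [*SIAM J. Comput.*, 39 (2010), pp. 3616–3632] proved that the primal-dual 2-approximation is 3-strict and 4-group-strict. We give a randomized algorithm that is 2-approximate, 2-strict, and 3-group-strict, all in expectation. Strictness 2 is optimal: no algorithm with a constant approximation ratio does better, even with randomization and unlimited running time. For groups, strictness $2+1/\lambda$ is attained with ratio $1+\lambda$ for every rational $\lambda\ge1$, again in expectation. The algorithm multiplies all edge costs by one uniformly random number and then grows moats with fixed death times. It yields a randomized 4-approximation for multicommodity rent-or-buy.

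**Key words.** approximation algorithms, Steiner forests, strict cost shares, moat growing, rent-or-buy problems

**AMS subject classifications.** 68W20, 68W25, 68W40

## 1. Introduction

An instance of *multicommodity rent-or-buy* (MRoB) consists of a connected undirected graph $G=(V,E)$, edge costs $c_e\ge0$, a set $R$ of terminal pairs with demands $d_g>0$, and a number $M\ge1$. Each demand must be routed between its two terminals. An edge $e$ can be rented for $c_e$ per unit of flow or bought for $Mc_e$, and the total payment is to be minimized. In *multicast rent-or-buy* (MuRoB), each $g\in R$ is a *group* of two or more terminals, and its demand is routed on a tree spanning the group.

The underlying problem is *Steiner forest*: find a cheapest forest in which every group is connected. We write $\mathsf{opt}_R$ for its optimum. The *sample-and-augment* method of Gupta, Kumar, Pál, and Roughgarden [9] uses a Steiner forest algorithm ALG as follows.

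1. Put each $g\in R$ into a sample $S$ independently with probability $\min\{1,d_g/M\}$.
2. Buy the forest that ALG computes for $S$.
3. Rent a cheapest connection for every other group.

The rent in the last step is controlled by *strictness*. Let $G|F$ be $G$ with the edges of $F$ contracted, and let $c_{G|F}(g)$ be the minimum cost of connecting $g$ in that graph. Let $F_{-g}$ be the output of ALG on $R\setminus\{g\}$. We allow ALG to be randomized, and we call it *$\alpha$-approximate* if its output is always feasible and has expected cost at most $\alpha\cdot\mathsf{opt}_R$. It is *$\beta$-group-strict* if every instance has cost shares $\xi_g\ge0$ with

- (a) $\sum_{g\in R}\xi_g\le\mathsf{opt}_R$, and
- (b) $\mathrm{aug}_g:=\mathbf E[c_{G|F_{-g}}(g)]\le\beta\xi_g$ for every $g\in R$.

It is *$\beta$-strict* if this holds whenever all groups are pairs. For deterministic algorithms these are the usual definitions. Taking $\xi_g=\mathrm{aug}_g/\beta$ shows that such shares exist exactly when

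$$\sum_{g\in R}\mathrm{aug}_g\le\beta\cdot\mathsf{opt}_R.\tag{1}$$

Sample-and-augment then has expected cost at most $\alpha+\beta$ times the optimum.

**Stochastic Steiner forest.** In the *independent decision model*, each pair $g$ appears independently with a known probability $q_g$. Edges can be bought at cost $c_e$ before the pairs are revealed, or at cost $\sigma c_e$ afterwards, where $\sigma\ge 1$. All pairs that appear must be connected at minimum expected cost. Gupta, Pál, Ravi, and Sinha [11] showed how strictness applies to this problem.

**Our contributions.** Fleischer, Könemann, Leonardi, and Schäfer [6] proved that the primal-dual 2-approximation [1, 7] is 3-strict and 4-group-strict. To our knowledge these are the best previous bounds. We lower both at the same approximation ratio.

**Theorem 1.** *For every rational $\lambda\ge1$ there is a randomized Steiner forest algorithm with expected polynomial running time that, in expectation, is $(1+\lambda)$-approximate, $2$-strict, and $(2+1/\lambda)$-group-strict. For $\lambda=1$ it is $2$-approximate, $2$-strict, and $3$-group-strict.*

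**Theorem 2.** *For any constants $\alpha\ge1$ and $\beta<2$, no Steiner forest algorithm is both $\alpha$-approximate and $\beta$-strict. This includes randomized algorithms with unlimited running time.*

Thus the strictness factor for pairs is optimal, and the factor for groups tends to the optimum as $\lambda$ grows.

**Table 1.** *Guarantees for Steiner forest. The last two rows hold in expectation; the others are deterministic.*

| | Approximation | Strictness | Group-strictness |
|---|---|---|---|
| Becchetti et al. [4] | $2+\sqrt2$ | $2+\sqrt2$ | – |
| Gupta and Pál [10] | $3+\sqrt5$ | $4+8/\sqrt5$ | $4+8/\sqrt5$ |
| Fleischer et al. [6] | 2 | 3 | 4 |
| Theorem 1, $\lambda=1$ | **2** | **2** | **3** |
| Theorem 1, general $\lambda$ | $1+\lambda$ | 2 | $2+1/\lambda$ |

**Corollary 1.** *There are randomized $4$-approximation algorithms for MRoB and for stochastic Steiner forest in the independent decision model with integer $\sigma$. There is a randomized $5$-approximation algorithm for MuRoB with groups of size $O(\log|V|)$.*

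The restriction on group size lets us compute cheapest augmentations in polynomial time. Theorem 1 itself holds for groups of any size. However, its proof uses an optimal forest and so, unlike the proof in [6], does not construct the augmentation efficiently. The lower bound of $8/3$ in [6] concerns specific earlier algorithms whose shares sum to half the cost of the primal-dual forest, and it does not apply here.

To see why random scaling helps, consider two terminals at distance $L$ whose moats grow until time $t<L/2$. Ordinary moat growing leaves them apart, even if the moats almost touch. If costs are multiplied by a uniform $u\in(0,1]$, the terminals are joined with probability $2t/L$. The expected purchase is $2t$, which the moats can pay for. The expected remaining distance is $L-2t$, the gap between the moats. We prove that both effects persist throughout the process.

**Related work.** Moat growing is due to Agrawal, Klein, and Ravi [1] and to Goemans and Williamson [7]. Growing moats for prescribed, prolonged times was used to obtain strictness in [4, 9, 10]. Our death times are those of Könemann, Leonardi, Schäfer, and van Zwam [13], and Lemma 7 is their bound in the case of pairs and $\lambda=1$. Lemma 2 adapts the witnesses of [6]. Integrating a derivative along a ray of costs, as we do in section 3, is familiar from Aumann–Shapley pricing [3].

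Gupta and Kumar [8] obtained constant strictness, with larger constants, for a stronger notion in which an arbitrary set of pairs is removed. Ratios below 2 are now known for Steiner forest itself; see, e.g., [2, 12]. Those results do not concern strictness.

**Outline of paper.** Section 2 isolates a property of randomized algorithms and derives both strictness bounds from it. Section 3 gives the algorithm, bounds its cost, and verifies the property. Section 4 proves the lower bound.

## 2. Strictness of algorithms that simulate moats

We assume that groups are disjoint. This is arranged by giving each occurrence of a terminal its own leaf, attached by an edge of cost zero. Leaves belonging to absent groups have no influence on our algorithm. We write $a^+=\max\{a,0\}$.

The *moat process* $\mathrm{MP}(H,\ell,t)$ is defined by a graph $H$, edge lengths $\ell_e\ge0$, and a *death time* $t_v\ge0$ for each vertex. Vertex $v$ is *alive* at time $\tau$ if $\tau<t_v$. It has a *load* $y_v(\tau)$, with $y_v(0)=0$. An edge $e=vw$ is *tight* if $y_v+y_w\ge\ell_e$. The connected components of the tight edges, including isolated vertices, are the *moats*. A moat and all its vertices are *active* if the moat contains an alive vertex. Loads of active vertices rise at rate 1, and all other loads stay constant.

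The *events* of the process are merges of two moats and deaths of vertices. At any instant we process the merges first, one edge at a time in a fixed order, and then the deaths. Fix an ordering of the vertices by nonincreasing death time, and call the first vertex of a moat its *leader*.

In a merge at time $\tau$, at least one of the two leaders has death time at least $\tau$. Indeed, either $\tau=0$ or one end of the edge was active just before $\tau$. If both leaders have death time at least $\tau$, the merge is a *collision*. Otherwise it is an *absorption* of the moat whose leader died earlier.

**Lemma 1.** *Let $H'$ be a spanning subgraph of $H$, and let $t'\le t$. Consider $P'=\mathrm{MP}(H',\ell,t')$ and $P=\mathrm{MP}(H,\ell,t)$.*

1. *At all times, loads in $P'$ are at most those in $P$, each moat of $P'$ lies in a moat of $P$, and every vertex active in $P'$ is active in $P$.*
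2. *Suppose that $H'=H$, that $W$ is a moat of $P$ at time $\tau$, and that $t'=t$ on $W$. Then the two processes coincide on $W$ up to time $\tau$.*

*Proof.* If the inequality between loads holds at some time, then the other two assertions of part 1 hold at that time. The inequality therefore persists until the next event of either process, and part 1 follows by induction. For part 2, the set $W$ is a union of moats in both processes up to time $\tau$. Its evolution depends only on $H[W]$ and the death times in $W$. ∎

Let $\Delta_g$ be the largest distance in $G$ between two terminals of $g$, and put

$$t_g=\lambda\Delta_g/2 .$$

For a set $S$ of groups, let $t^S$ assign death time $t_g$ to the terminals of each $g\in S$, and $0$ to all other vertices. Note that $t_g$ does not depend on $S$.

The following property says that, in expectation, the output forest makes travel inside moats free.

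**Property 1.** *For every input $S$, let $F$ be the output of ALG, let $D$ be the distance function of $G|F$, and let $y$ be the loads of $\mathrm{MP}(G,c,t^S)$. There are random vertices $\phi(v,\tau)$, for $v\in V$ and $\tau\ge0$, such that*

1. $\mathbf E\,D(\phi(v,\tau),\phi(w,\tau))\le(c_e-y_v(\tau)-y_w(\tau))^+$ *for every edge $e=vw$;*
2. $\mathbf E\,D(\phi(v,s),\phi(v,\tau))\le(\tau-s)-(y_v(\tau)-y_v(s))$ *for $s\le\tau$;*
3. $D(v,\phi(v,\tau))=0$ *for $\tau\le t^S_v$, and in particular for $\tau=0$.*

For the rest of this section, let ALG be an algorithm that always returns a feasible forest and has Property 1. Fix $R$ and an optimal forest $T$, regarded as a spanning subgraph of $G$. We compare two deterministic processes on $T$:

$$A=\mathrm{MP}(T,c,t^R)\qquad\text{and}\qquad B_g=\mathrm{MP}(T,c,t^{R\setminus\{g\}}).$$

Their moats are subtrees of $T$. Unless stated otherwise, moats, tightness, activity, and death times refer to $A$.

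Let $\deg(U)$ be the number of edges of $T$ leaving $U$. An edge $e$ lies on the boundary of active moats for total time at most $c_e$, counted with multiplicity. Hence

$$\int_0^\infty\sum_{U\text{ active}}\deg(U)\,d\tau\le c(T)=\mathsf{opt}_R.\tag{2}$$

For a fixed group $g$, let $\mathrm{slack}_e(\tau)=(c_e-y^{B_g}_v(\tau)-y^{B_g}_w(\tau))^+$ for $e=vw\in T$. Let $\mathrm{idle}_v(s,\tau)$ be the amount of time in $[s,\tau]$ during which $v$ is not active in $B_g$. Apply Property 1 to $S=R\setminus\{g\}$. By Lemma 1,

$$\mathbf E\,D(\phi(v,\tau),\phi(w,\tau))\le\mathrm{slack}_e(\tau),\qquad
\mathbf E\,D(\phi(v,s),\phi(v,\tau))\le\mathrm{idle}_v(s,\tau).\tag{3}$$

We say that $v$ *depends on* $g$ at time $\tau$ if $v$ is active in $A$ but not in $B_g$. By Lemma 1, the moat of such a vertex contains a terminal of $g$.

Order the groups by nonincreasing death time, writing $h\prec g$ if $h$ comes first. Leaders in $A$ are chosen consistently with this order, with nonterminals last. The *$g$-regions at time $\tau$* are the components formed by the edges tight at time $\tau$ after every group $h\prec g$ has been contracted to a point. Let $m_g(\tau)$ be the number of $g$-regions that meet $g$. This number is nonincreasing in $\tau$, and we put $k_g=m_g(t_g)$.

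### 2.1. Cost shares for groups

**Lemma 2.** *At any time, each vertex depends on at most one alive group.*

*Proof.* During $A$ we assign to each active vertex $v$ a *witness* $\mathrm{wit}(v)$, which is an alive vertex of its moat. We also maintain a connected graph of *links* on the alive vertices of each active moat. While simultaneous events are processed, a vertex counts as alive until its own death is processed. Initially every vertex is its own witness. The updates are as follows.

- At a collision through an edge $pq$, link $\mathrm{wit}(p)$ to $\mathrm{wit}(q)$.
- When a moat $W$ is absorbed through $pq$ with $q\in W$, give all of $W$ the witness $\mathrm{wit}(p)$.
- When $z$ dies and its moat contains another alive vertex, choose a vertex $z'$ linked to $z$. Replace $z$ by $z'$ in all links and as a witness, and discard loops.

We claim that for every group $g$, at all times before $t_g$:

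- (i) if $\mathrm{wit}(v)\notin g$, then $v$ has the same load in $A$ and $B_g$, and $v$ shares a moat of $B_g$ with $\mathrm{wit}(v)$;
- (ii) two linked vertices outside $g$ share a moat of $B_g$.

Between events of $A$, a witness outside $g$ is alive in $B_g$, so both statements persist.

At a collision with both witnesses outside $g$, statement (i) shows that $pq$ is tight in $B_g$. This gives (ii) for the new link.

An absorbed moat $W$ contains no terminal of the alive group $g$, so the two processes coincide on it. If $\mathrm{wit}(p)\notin g$, then $pq$ is also tight in $B_g$, which gives (i) on $W$.

Finally, a vertex $z$ that dies before $t_g$ is outside $g$. If $z'\notin g$, then $z$ and $z'$ share a moat of $B_g$ by (ii), and the replacement preserves both statements. If $z'\in g$, nothing is asserted about the changed witnesses and links. This proves the claim.

By (i), the only alive group on which $v$ can depend is the one containing $\mathrm{wit}(v)$. ∎

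**Lemma 3.** *ALG is $(2+1/\lambda)$-group-strict.*

*Proof.* Fix $g$, and let $\tau_e$ be the time at which an edge $e\in T$ becomes tight. Contract all groups $h\prec g$. Scan the edges with $\tau_e\le t_g$ in order of $\tau_e$, keeping those that close no cycle. Let $J$ consist of the kept edges that lie on a path of kept edges between two terminals of $g$. Then $J$ connects the terminals of $g$ within each $g$-region at time $t_g$.

For $\tau<t_g$, let $n_g(\tau)$ count the pairs $(v,e)$ such that $e\in J$, $\tau_e>\tau$, and $v$ is an end of $e$ that depends on $g$ at time $\tau$.

The edges of $J$ with $\tau_e>\tau$ form a forest on the $g$-regions at time $\tau$. Every leaf of this forest meets $g$, and the $m_g(\tau)$ regions that meet $g$ lie in exactly $k_g$ of its components. The degrees of these regions therefore sum to at most $2(m_g(\tau)-k_g)$. Every vertex that depends on $g$ lies in one of them, so

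$$n_g(\tau)\le2(m_g(\tau)-k_g).\tag{4}$$

We now turn $J$ into an augmentation of $F_{-g}$. Let $s_v$ be the first time at which $v$ shares a moat with a terminal of $g$, or $t_g$ if this has not happened by time $t_g$. Put $\hat v=\phi(v,s_v)$.

For each $vw\in J$, buy a shortest path between $\hat v$ and $\hat w$ in $G|F_{-g}$. By part 3 of Property 1, $D(v,\hat v)=0$ whenever $v$ belongs to $g$ or to a group $h\prec g$. Each such group $h$ is connected in $F_{-g}$. Up to paths of cost zero, the purchases therefore leave $g$ in at most $k_g$ components. These can be joined at cost at most $(k_g-1)\Delta_g$.

Consider $e=vw\in J$. Let $\delta_v$ be the time during which $v$ depends on $g$ before $\tau_e$, and define $\delta_w$ likewise. We claim that

$$\mathbf E\,D(\hat v,\hat w)\le2(\delta_v+\delta_w).$$

If $s_v>\tau_e$ or $s_w>\tau_e$, then $s_v=s_w$, and the moat containing $e$ at time $\tau_e$ avoids $g$. Thus $e$ is tight in $B_g$ from that time on, and (3) bounds the expectation by zero.

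Otherwise $s_v,s_w\le\tau_e$. Vertex $v$ is active in $A$ throughout $[s_v,t_g)$, so $\mathrm{idle}_v(s_v,\tau_e)\le\delta_v$, and similarly for $w$. Moreover, $\delta_v$ is the difference between the loads of $v$ in $A$ and $B_g$ at time $\tau_e$. Hence $\mathrm{slack}_e(\tau_e)\le\delta_v+\delta_w$. Applying (3) along $\hat v,\ \phi(v,\tau_e),\ \phi(w,\tau_e),\ \hat w$ proves the claim.

Sum over $J$, and use $\Delta_g=2t_g/\lambda$ and then (4):

$$\mathrm{aug}_g\le\int_0^{t_g}\Big(2n_g+\frac2\lambda(k_g-1)\Big)d\tau
\le\int_0^{t_g}\Big(\Big(2-\frac1\lambda\Big)n_g+\frac2\lambda(m_g-1)\Big)d\tau .$$

It remains to sum over the groups alive at a given time $\tau$. By Lemma 2, $\sum_g n_g(\tau)\le\sum_{U\text{ active}}\deg(U)$.

The same bound holds for $\sum_g(m_g(\tau)-1)$. To see this, start from the moats at time $\tau$ and contract the alive groups in the order $\prec$. Contracting $g$ lowers the number of components by $m_g(\tau)-1$. Only active moats of positive degree are ever joined in this way, because a moat of degree zero is a whole tree of $T$ and separates no group.

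By (2), $\sum_g\mathrm{aug}_g\le(2+1/\lambda)\,\mathsf{opt}_R$, which is (1). ∎

### 2.2. Cost shares for pairs

Now suppose that all groups are pairs. A pair with $k_g=2$ will simply buy a shortest path in $G$. To pay for these paths, we show that the other pairs leave one unit of degree unused in every moat that has two alive vertices. For an active moat $U$, define

$$\omega(U)=\begin{cases}\deg(U)&\text{if $U$ has exactly one alive vertex,}\\ (\deg(U)-1)^+&\text{otherwise.}\end{cases}$$

**Proposition 1.** *If $g$ is a pair with $k_g=1$, then*

$$\mathrm{aug}_g\le2\int_0^{t_g}\ \sum_{U\text{ with leader in }g}\omega(U)\,d\tau .$$

*Proof.* Let $g=\{x,x'\}$, and let $U(\tau)$ and $U'(\tau)$ be the moats of $x$ and $x'$. We choose a time $\theta\le t_g$ and paths $Q$ and $Q'$ in $T$ that start at $x$ and $x'$, respectively.

*Case 1: $U(t_g)=U'(t_g)$.* Let $\theta$ be the time at which the two moats merge. Let $Q$ be the path from $x$ to $x'$, and let $Q'$ be its reverse.

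*Case 2: $U(t_g)\ne U'(t_g)$.* Let $\theta=t_g$. Since $k_g=1$, there is a sequence of distinct moats from $U(\theta)$ to $U'(\theta)$ in which consecutive moats are joined by a pair $h\prec g$. Let $p\in U(\theta)$ be the terminal of the first such pair, and let $p'\in U'(\theta)$ be the terminal of the last. Let $Q$ lead from $x$ to $p$, and let $Q'$ lead from $x'$ to $p'$.

In Case 2, the intermediate moats avoid $g$, so their edges have slack zero at time $\theta$. The joining pairs are connected in $F_{-g}$ and have death times at least $\theta$. Thus (3) and part 3 of Property 1 give $\mathbf E\,D(\phi(p,\theta),\phi(p',\theta))=0$.

In both cases, (3) now yields

$$\mathrm{aug}_g\le\mathrm{idle}_x(0,\theta)+\mathrm{idle}_{x'}(0,\theta)+\sum_{e\in Q\cup Q'}\mathrm{slack}_e(\theta).\tag{5}$$

*Splitting the slack between $x$ and $x'$.* Before time $\theta$, the moats $U$ and $U'$ are distinct and active. For $e\in T$, define a function $L_e$ on $[0,\theta]$ with $L_e(0)=0$ as follows.

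- It rises at rate 1 while $e$ leaves $U$ and the end of $e$ in $U$ is not active in $B_g$.
- While $e$ lies inside $U$ and is not tight in $B_g$, it falls at a rate equal to the number of ends of $e$ that are active in $B_g$.
- At all other times it is constant.

Define $L'_e$ in the same way from $U'$.

By Lemma 1, every vertex that depends on $g$ lies in $U$ or $U'$. Likewise, every edge that is tight in $A$ but not in $B_g$ lies inside $U$ or $U'$. Comparing rates shows that $L_e+L'_e$ equals $\mathrm{slack}_e$ minus the corresponding slack in $A$. This difference is nonnegative.

An edge inside $U$ before time $\theta$ has never touched $U'$, so $L'_e=0$ for it. Since $L_e$ falls only for such edges, $L_e\ge0$ throughout. Similarly, $L'_e\ge0$.

All edges of $Q\cup Q'$ are tight in $A$ at time $\theta$. In Case 1 the two paths have the same edges. In Case 2, $L'_e=0$ on $Q$ and $L_e=0$ on $Q'$. Hence the right-hand side of (5) equals

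$$\Big[\mathrm{idle}_x(0,\theta)+\sum_{e\in Q}L_e(\theta)\Big]+\Big[\mathrm{idle}_{x'}(0,\theta)+\sum_{e\in Q'}L'_e(\theta)\Big].$$

Let $r$ be the first time at which $x$ is not the leader of $U$, or $\theta$ if there is no such time before $\theta$. By symmetry, it suffices to bound the first bracket by $2\int_0^r\omega(U(\tau))\,d\tau$.

*A potential function.* Let $K$ be the subtree of $T$ formed by $Q$ and $U(r)$, and put

$$\Psi(\tau)=\mathrm{idle}_x(0,\tau)+\sum_{e\in Q}L_e(\tau)+2\sum_{e\in K\setminus Q}L_e(\tau).$$

We have $\Psi(0)=0$, and the first bracket is at most $\Psi(\theta)$.

Since $U$ is a subtree containing the start of $Q$, at most one edge of $Q$ leaves $U$. To bound the rate of $\Psi$, allow 1 for the idle term, 1 for an edge of $Q$ leaving $U$, and 2 for each edge of $K\setminus Q$ leaving $U$. No other term can rise.

- For $\tau<r$, the far end of $Q$ is outside $U$, because it is either $x'$ or a vertex that precedes $x$. So one boundary edge of $U$ belongs to $Q$, and the total allowance is at most $2\deg(U)$.
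- For $r\le\tau<\theta$, all of $K\setminus Q$ lies inside $U$, and the total allowance is 2.

We claim that the rate of $\Psi$ is at least 2 below the allowance whenever $K\cap U$ contains an alive vertex $z\ne x$. Since $z\notin g$, its moat $W$ in $B_g$ is active. Also, $W$ is a subtree of $U$.

Suppose first that $W$ does not meet $Q$. The path from $z$ to $x$ then leaves $W$ through an edge $e\in K\setminus Q$ inside $U$. The term $2L_e$ falls at rate at least 2, as required.

Suppose next that $W$ meets $Q$. The intersection is a subpath of $Q$, and we save 1 at each of its two ends.

- If $x\in W$, the idle term does not rise. Otherwise, the edge on which $Q$ enters $W$ lies inside $U$, and its term falls at rate at least 1.
- If $W$ contains the far end of $Q$, then no edge of $Q$ leaves $U$. Otherwise, let $e$ be the edge on which $Q$ leaves $W$. If $e$ also leaves $U$, its term does not rise. If $e$ lies inside $U$, its term falls at rate at least 1.

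This proves the claim.

For $\tau<r$ we have $U(\tau)\subseteq K$, so the rate of $\Psi$ is at most $2\omega(U(\tau))$. For $r\le\tau<\theta$, the leader of $U(r)$ precedes $x$, is therefore still alive, and can serve as $z$. The rate is then at most 0. Integration completes the proof. ∎

**Lemma 4.** *ALG is $2$-strict.*

*Proof.* Call a pair *direct* if $k_g=2$. For a direct pair, $\mathrm{aug}_g\le\Delta_g\le2t_g$. Together with Proposition 1, this gives

$$\sum_g\mathrm{aug}_g\le2\int_0^\infty\Big(\#\{\text{alive direct pairs}\}+\sum_{U\in\mathcal N(\tau)}\omega(U)\Big)d\tau ,$$

where $\mathcal N(\tau)$ is the set of active moats whose leader belongs to a pair that is not direct.

View the direct pairs alive at time $\tau$ as edges between the moats at that time. They form a forest. Indeed, on a cycle or loop, the last pair $g$ in the order $\prec$ would have $m_g(\tau)=1$, and hence $k_g=1$.

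By rooting this forest, assign to each alive direct pair a distinct moat containing one of its terminals. An assigned moat $U$ is active. It separates a pair, so $\deg(U)\ge1$. If it also belongs to $\mathcal N(\tau)$, then it has two alive vertices, and $1+\omega(U)=\deg(U)$.

The integrand is therefore at most $\sum_{U\text{ active}}\deg(U)$, and (2) gives (1) with $\beta=2$. ∎

## 3. A randomly scaled primal-dual algorithm

### 3.1. The algorithm

On input $S$, algorithm $\mathrm{SCALE}_\lambda$ does the following.

1. Draw $u$ uniformly from $(0,1]$, and set $F=\emptyset$.
2. Run $\mathrm{MP}(G,uc,t^S)$. At every collision, add to $F$ a shortest path in $G|F$ between the two leaders.
3. Return $F$.

The cost of $F$ and distances in $G|F$ are always measured in the original costs $c$. Let $\phi(v,\tau)$ be the leader of the moat of $v$ at time $\tau$ in this run, after all merges at that time.

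**Lemma 5.** *If $\tau\le t^S_v$, then $F$ connects $v$ to $\phi(v,\tau)$. Moreover, $F$ is feasible for $S$.*

*Proof.* Up to and including time $t^S_v$, the moat of $v$ is never absorbed. Its leader therefore changes only in collisions, and then the old and new leaders are joined. This gives the first statement.

Now take two terminals of $g\in S$ and a shortest path between them. While the terminals are alive and in different moats, each of the two moats is left by an edge of the path. The sum of $(uc_e-y_v-y_w)^+$ over the edges $e=vw$ of the path then falls at rate at least 2. The terminals thus share a moat by time $u\Delta_g/2\le t_g$, and both are connected to its leader. ∎

### 3.2. Dependence on the scale

The *history* of a run is its ordered list of events, including the edge used in each merge. Given an initial part of the history, the next event time is a minimum of finitely many affine functions of $u$. By induction, $(0,1]$ splits into finitely many points and open intervals such that the history is constant on each interval.

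On these intervals all event times are affine in $u$. When we consider fixed times $s$ and $\tau$, we subdivide further so that their positions among the event times are also constant. A dot denotes the derivative with respect to $u$ on such an interval.

Let $Y(u)$ be the integral over time of the number of active moats.

**Lemma 6.**

1. *The function $Y(u)$, and each load $y_v(\tau)$ for fixed $\tau$, are continuous and piecewise affine in $u$.*
2. *Write $y_v(\tau)=\min\{\tau,t^S_{\phi(v,\tau)}\}-z_v(\tau)$. The value $z_v$ starts at $0$ and changes only when the moat of $v$ is absorbed. If this happens through edge $e$ at time $\tau_e$, then $\dot z_v$ increases by $\dot\tau_e$.*
3. *For the current forest $F$, the distance in $G|F$ from $v$ to its leader is at most $\dot z_v$. Just before a merge at time $\tau_e$, the distance between the two leaders is at most $2\dot\tau_e$ in a collision and at most $\dot\tau_e$ in an absorption.*

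*Proof.* For part 1, only continuity needs an argument. Let $u$ tend to an endpoint $u_0>0$ of one of the intervals. The event times converge, and hence so do the loads.

Consider the components formed, in the limit, by the merge edges processed so far. Away from event times, the following hold.

- The processed merge edges are tight.
- The loads rise exactly on the components that contain an alive vertex.
- Every edge $e=vw$ between different components satisfies $y_v+y_w\le u_0c_e$.

An edge between different components cannot be tight while one of its ends is rising, since the last inequality would fail immediately afterwards. So the components containing an alive vertex are exactly the active moats. The limit therefore obeys the rule defining the process for $u_0$, and that rule determines the process uniquely. This proves continuity of the loads and of $Y$.

For part 2, $z_v$ is constant between merges, because a moat is active exactly while its leader is alive. It is also unchanged by a collision, and on the absorbing side of an absorption. If the moat of $v$ is absorbed and its old leader has death time $t$, then $z_v$ increases by $\tau_e-t$. The number $t$ does not depend on $u$.

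We prove part 3 by induction over the merges. Let $e=pq$ be the edge of the next merge. By the induction hypothesis, the two leaders are at distance at most $\dot z_p+c_e+\dot z_q$. The equation $y_p+y_q=uc_e$ at time $\tau_e$ reads

$$z_p+uc_e+z_q=\begin{cases}2\tau_e&\text{in a collision,}\\ \tau_e+t&\text{in an absorption,}\end{cases}$$

with $t$ as above. Differentiating gives the stated bounds on the distance between the leaders.

After a collision the leaders are joined in $F$, so no vertex is farther from its leader than before. After an absorption, the distance from an absorbed vertex to its leader grows by at most $\dot\tau_e$, which is the increase in $\dot z_v$. ∎

### 3.3. Properties of SCALE

**Lemma 7.** $Y(1)\le\frac{1+\lambda}2\,\mathsf{opt}_S$.

*Proof.* Let $T$ be an optimal forest for $S$. By Lemma 1, every active moat of $\mathrm{MP}(G,c,t^S)$ contains an active moat of $\mathrm{MP}(T,c,t^S)$. It suffices to count the latter.

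Let $T_0$ be a tree of $T$ that contains a group, and let $N(\tau)$ be its number of active moats. Let $\Delta$ be the largest value of $\Delta_g$ in $T_0$, attained by terminals $x,x'$ of one group. Give weight $1/2$ to the edges of the $x,x'$-path in $T_0$, and weight 1 to the other edges. The weighted cost of $T_0$ is at most $c(T_0)-\Delta/2$.

A moat in $T_0$ containing neither $x$ nor $x'$ has boundary weight at least 1, since its boundary is nonempty and contains zero or two edges of the path. A moat containing exactly one of $x,x'$ has boundary weight at least $1/2$. The boundary weights of the active moats therefore sum to at least $N(\tau)-1$.

Each edge $e$ is on the boundary of active moats for total time at most $c_e$, and no moat of $T_0$ is active after time $\lambda\Delta/2$. Hence

$$\int_0^\infty N(\tau)\,d\tau\le\frac{\lambda\Delta}2+c(T_0)-\frac\Delta2\le\frac{1+\lambda}2\,c(T_0),$$

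where we used $\Delta\le c(T_0)$ and $\lambda\ge1$. Summing over the trees proves the lemma. ∎

We use the following observation three times. If $f\ge0$ is continuous and piecewise affine on $(0,1]$, then

$$\mathbf E[\dot f(u)]=f(1)-\lim_{u\to0}f(u)\le f(1).\tag{6}$$

**Lemma 8.** $\mathrm{SCALE}_\lambda$ *is $(1+\lambda)$-approximate.*

*Proof.* The quantity $Y(u)$ is the sum, over all vertices $v$, of the time during which $v$ is an alive leader. This time is $\tau_e$ if $v$ ceases to be a leader in a collision at time $\tau_e$. Otherwise it is $t^S_v$, which does not depend on $u$. Exactly one leader is lost in each collision, so $\dot Y=\sum_{\text{collisions}}\dot\tau_e$.

Lemma 6 now gives $c(F)\le2\dot Y(u)$ for almost every $u$. By (6) and Lemma 7,

$$\mathbf E\,c(F)\le2Y(1)\le(1+\lambda)\,\mathsf{opt}_S .\qquad∎$$

**Lemma 9.** $\mathrm{SCALE}_\lambda$ *has Property 1.*

*Proof.* Part 3 of the property is Lemma 5. Distances only decrease as $F$ grows, so the bounds of Lemma 6 also hold for the final distance function $D$.

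For part 1, put $f(u)=(uc_e-y_v(\tau)-y_w(\tau))^+$, with loads taken from the run for $u$. If $v$ and $w$ are in different moats at time $\tau$, then $e$ is not tight, and

$$\dot f=c_e+\dot z_v(\tau)+\dot z_w(\tau)\ge D(\phi(v,\tau),\phi(w,\tau)).$$

If they are in the same moat, the distance is zero. In that case $\dot f\ge0$ wherever it exists, because $\dot z_v,\dot z_w\ge0$. Now apply (6).

For part 2, put $f(u)=(\tau-s)-(y_v(\tau)-y_v(s))\ge0$. Then $\dot f=\dot z_v(\tau)-\dot z_v(s)$. This is the sum of $\dot\tau_e$ over the absorptions of the moat of $v$ during $(s,\tau]$. Each such absorption moves the leader of $v$ by distance at most $\dot\tau_e$. Every other change of leader is a collision and has distance zero in $G|F$. Thus $D(\phi(v,s),\phi(v,\tau))\le\dot f$, and (6) applies again. ∎

*Proof of Theorem 1.* The guarantees follow from Lemmas 3, 4, 5, 8, and 9.

A run has at most $2|V|$ events. By the equations in the proof of Lemma 6, it uses $u$ only in comparisons of affine functions whose coefficients have polynomial encoding length. The bits of $u$ can therefore be drawn on demand, with an expected constant number of new bits per comparison. ∎

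*Proof of Corollary 1.* We follow [9, 11], checking that guarantees in expectation suffice. Take $\lambda=1$, with $\beta=2$ for pairs and $\beta=3$ for groups. Form $S$ by sampling each $g$ independently with probability $p_g$, and buy the output of $\mathrm{SCALE}_1$ on $S$.

Let $r_g$ be the expected cost of connecting $g$ given the output on $S\setminus\{g\}$. The set $S\setminus\{g\}$ is independent of whether $g$ is sampled. Applying (1) to $S$ and averaging therefore gives

$$\sum_g p_gr_g\le\beta\,\mathbf E[\mathsf{opt}_S].$$

For rent-or-buy, take $p_g=\min\{1,d_g/M\}$. The expected rent is $\sum_g d_g(1-p_g)r_g\le M\sum_gp_gr_g$. The expected total cost is thus at most $(2+\beta)M\,\mathbf E[\mathsf{opt}_S]$. The edges bought by an optimal solution, together with the edges it rents for the sampled groups, connect every group of $S$. Since $Mp_g\le d_g$, the quantity $M\,\mathbf E[\mathsf{opt}_S]$ is at most the rent-or-buy optimum. Cheapest augmentations are shortest paths for pairs, and they can be found in polynomial time for groups of logarithmic size [5].

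For stochastic Steiner forest, take $p_g=\min\{1,\sigma q_g\}$. Connecting each realized pair by a shortest augmenting path costs at most $\sum_g\sigma q_g(1-p_g)r_g\le\sum_gp_gr_g$ in expectation. The expected total cost is thus at most $4\,\mathbf E[\mathsf{opt}_S]$.

To bound this, give each pair an independent uniform point on a circle of length 1. For $i=1,\dots,\sigma$, let $S_i$ contain the pairs $g$ whose point lies in $[(i-1)q_g,iq_g)$ modulo 1. Each $S_i$ is distributed as a scenario, and their union is distributed as $S$. An optimal first stage, together with its second stages for $S_1,\dots,S_\sigma$, is feasible for this union. Hence $\mathbf E[\mathsf{opt}_S]$ is at most the stochastic optimum. ∎

## 4. A lower bound on the strictness of every algorithm

*Proof of Theorem 2.* Fix integers $N>k\ge2$. The graph has a root $r$ and a set $Z$ of $N$ further vertices. For every $k$-subset $X\subseteq Z$ it also has a *hub*, joined to $r$ and to every vertex of $X$ by edges of cost 1. For any $X\subseteq Z$ with $|X|\le k$, the instance $R_X=\{\{r,x\}:x\in X\}$ has optimum at most $|X|+1$.

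Consider an $\alpha$-approximate, $\beta$-strict algorithm. Choose a $k$-subset $X$ uniformly at random, and then choose $x\in X$ uniformly. Let $F$ be the output on $R_{X\setminus\{x\}}$. It has at most $\alpha k$ edges in expectation. Given $X\setminus\{x\}$ and $F$, the vertex $x$ is uniform among the remaining $N-k+1$ vertices of $Z$.

Each edge of $F$ touches one hub, and each hub has $k$ neighbors in $Z$. The probability that $x$ is adjacent to a hub touched by $F$ is therefore at most $\alpha k^2/(N-k+1)$. If this does not happen, then the first two edges of every path from $x$ to $r$ lie outside $F$, and the augmentation costs at least 2.

Averaging (1) over $X$ gives

$$2k\Big(1-\frac{\alpha k^2}{N-k+1}\Big)\le\beta(k+1).$$

Letting first $N$ and then $k$ tend to infinity yields $\beta\ge2$. ∎

We leave open whether a 2-approximate algorithm can be 2-group-strict, and whether a deterministic polynomial-time 2-approximation can be 2-strict.
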